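# A Topological Implicit Function Theorem for Uniformly Regular Differentiable Constraints in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiobjective problems on $\mathbb R^n$ with locally Lipschitz objectives and inequality constraints. The equality constraint map $h$ is everywhere differentiable, but need not be continuously differentiable or Lipschitz. Linear independence of its gradients at every point does not then make its level sets manifolds. We prove that locally uniform independence, which is equivalent to metric regularity, does. In every dimension, $h$ then becomes a linear projection after a local homeomorphism of $\mathbb R^n$. A rank theorem follows for further differentiable constraints whose gradients lie everywhere in the span of those of $h$. Under a uniform Mangasarian–Fromovitz condition, the feasible set and the objective level sets are topological manifolds with boundary, have continuous error bounds, and satisfy the Abadie condition along continuous curves. Examples show that neither uniformity nor differentiability at every point can be omitted.

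2020 *Mathematics Subject Classification.* Primary 26B10, 90C29; Secondary 49J53, 57P05, 90C31

*Keywords.* Constraint qualifications, multiobjective optimization, implicit function theorem, metric regularity, error bounds

## 1. Introduction

A constraint qualification asserts that a feasible set resembles its linearization. For continuously differentiable data the resemblance goes very far. Equality constraints with independent gradients can be used as coordinates. Under the Mangasarian–Fromovitz condition, a compact feasible set is a topological manifold with boundary whose homeomorphism type is stable (Guddat, Jongen and Rückmann [20]). The Abadie and Guignard conditions are first order consequences of this structure.

In multiobjective optimization, Maeda [28] and Burachik and Rizvi [5] imposed such conditions on level sets of the objectives. Gupta and Srivastava [21] extended the latter approach to locally Lipschitz objectives and inequalities, together with equalities that are differentiable on $\mathbb R^n$. Their verifiable qualifications, including those of Cottle and Mangasarian–Fromovitz type, are given only for problems without equalities. Equalities are normally removed by the implicit function theorem, which does not apply to their class of functions. This raises the question whether any such theorem holds for that class.

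The first order theory is well developed. Halkin [22] obtained multiplier rules without continuous differentiability; see also Hurwicz and Richter [24], Ye [36] and Blot [3]. Ekeland [15] derived solvability with a linear estimate from uniformly bounded right inverses of the derivative. Ekeland and Séré [16] obtained a continuous right inverse under a further hypothesis relating the derivatives at neighbouring points.

Much less is known about the solution set of $r$ differentiable equations in $n$ variables. For $n=r$, a map with everywhere invertible derivative is a local homeomorphism (Černavskiĭ [7], Saint Raymond [33]). This also settles the case in which one fixed $r\times r$ minor never vanishes. For $(n,r)=(2,1)$, Elekes [17] described the level sets when the gradient never vanishes, and they can branch. The Lipschitz theorems of Clarke [10] and of Butler, Timourian and Viger [6] impose a rank condition on the whole generalized Jacobian. The constant rank results in [2] assume continuous derivatives.

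In this paper we prove the following, for all $n\ge r\ge1$.

> *Let $h$ be a differentiable map from an open subset of $\mathbb R^n$ to $\mathbb R^r$, and let the $r$th singular value of $\nabla h(x)$ be bounded away from zero. Then every point has a neighbourhood which is mapped homeomorphically onto an open subset of $\mathbb R^n$ by a map whose first $r$ components are those of $h$.*

Apart from the cases mentioned above, this appears to be new. The derivative may be unbounded, and its kernel may turn through all directions near a point. One Lipschitz component may be added, which allows us to treat inequalities and objectives.

The analytic step is an error bound with a correction that depends continuously on the data. We prove it by induction on the dimension of a parameter space, in the spirit of Michael [30], using local deformations related to those of [12]. The topological step rests on deep published theorems, including results of Freedman, Quinn and Perelman. The passage from a lifting property to homology manifolds and bundles follows the pattern of Lytchak and Nagano [27]. The gluing of nearby charts goes back to Cheeger and Kister [9].

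Section 2 contains definitions and the quoted results. Section 3 proves the continuous error bound. Section 4 proves the implicit function and rank theorems and gives examples. Section 5 applies them to the multiobjective problem.

## 2. Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for an open ball, $B(\rho)=B(0,\rho)$, and $\mathbb S^d$ for the $d$-sphere. The relation $\leqq$ is componentwise. The Clarke directional derivative and subdifferential [10] are denoted by $\phi^o$ and $\partial^c\phi$. *Differentiable* means Fréchet differentiable at every point. Manifolds are topological, and have no boundary unless this is stated.

**Definition 2.1.** Let $U\subseteq\mathbb R^n$ be open and $h:U\to\mathbb R^r$ be differentiable. The map $H=h$ is *uniformly regular* if there is $\kappa>0$ such that
$$|\nabla h(x)^T\nu|\ge\kappa|\nu|\qquad\forall\,x\in U,\ \nu\in\mathbb R^r.$$
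If $\gamma:U\to\mathbb R$ is Lipschitz, the map $H=(h,\gamma)$ is *uniformly regular* if there is $\kappa>0$ such that
$$|\nabla h(x)^T\nu+\mu\xi|\ge\kappa|(\nu,\mu)|\qquad\forall\,x\in U,\ \xi\in\partial^c\gamma(x),\ (\nu,\mu)\in\mathbb R^{r+1}.$$
In both cases $k\ge1$ denotes the number of components of $H$, and $d=n-k$. The order of the components is immaterial.

Let $P_x$ be the map obtained from $H$ on replacing $h$ by its affine approximation at $x$. Thus
$$H(z)-P_x(z)=o(|z-x|).\tag{2.1}$$

**Lemma 2.1.** *Let $H$ be uniformly regular. There is $K\ge1$ with the following property. For every $x\in U$ there is an affine $1$-Lipschitz map $\pi_x:\mathbb R^n\to\mathbb R^d$, with $\pi_x(x)=0$, such that $\Psi_x=(P_x,\pi_x)$ is an open embedding of a neighbourhood of $x$ on which*
$$|z-z'|\le K\big(|P_xz-P_xz'|+|\pi_xz-\pi_xz'|\big).\tag{2.2}$$

*Proof.* Put $A=\nabla h(x)$. Then $\kappa|z_1|\le|Az_1|$ for $z_1\perp\ker A$. If $H=h$, let $\pi_x(z)$ be the orthogonal projection of $z-x$ on $\ker A\cong\mathbb R^d$.

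Let $H=(h,\gamma)$, with $\gamma$ of Lipschitz constant $\ell$. The projection of $\partial^c\gamma(x)$ on $\ker A$ is compact, convex and at distance at least $\kappa$ from $0$. So some unit vector $w\in\ker A$ satisfies $\langle\xi,w\rangle\ge\kappa$ for all $\xi\in\partial^c\gamma(x)$. By upper semicontinuity of $\partial^c\gamma$ and the mean value theorem, $\gamma$ increases along $w$ at rate at least $\kappa/2$ near $x$.

Let $\pi_x(z)$ be the projection of $z-x$ on $\ker A\cap w^\perp$. Write $z'-z=z_1+tw+z_2$ with $z_1\perp\ker A$ and $z_2\in\ker A\cap w^\perp$. For $z,z'$ near $x$,
$$\tfrac{\kappa}{2}|t|\le|\gamma(z')-\gamma(z)|+\ell(|z_1|+|z_2|).$$
This gives (2.2) with $K$ depending only on $\kappa$ and $\ell$. Openness follows from invariance of domain. □

**Definition 2.2.** A *homology $d$-manifold* is a locally compact, locally contractible subset $N$ of a Euclidean space such that each pair $(N,N\setminus\{x\})$ has the integral homology of $(\mathbb R^d,\mathbb R^d\setminus\{0\})$. A *manifold point* is a point with an open neighbourhood homeomorphic to $\mathbb R^d$. The *loop condition* holds at $x$ if each neighbourhood $O$ of $x$ contains a neighbourhood $O'$ such that loops in $O'\setminus\{x\}$ contract in $O\setminus\{x\}$.

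**Definition 2.3.** A continuous map $u:X\to Y$ into a metric space is a *$\beta$-equivalence* if there are a continuous $v:Y\to X$, a homotopy $uv\simeq\mathrm{id}$ whose tracks have diameter less than $\beta$, and a homotopy $vu\simeq\mathrm{id}$ whose tracks have $u$-images of diameter less than $\beta$.

We shall use the following known results.

**(T1)** A homology $d$-manifold with $d\le2$ is a manifold [4, Section V.16].

**(T2)** Let $N$ be a connected homology $d$-manifold, $d\ge4$, which has a manifold point. There are a $d$-manifold $\tilde N$ and a proper cell-like surjection $q:\tilde N\to N$ [32]. If an open set $O\subseteq N$ is a manifold, then $q^{-1}(O)$ is homeomorphic to $O$ ([34]; [31] for $d=4$). If the loop condition holds at $x$, then $q^{-1}(x)$ has a neighbourhood homeomorphic to $\mathbb R^d$. The last assertion follows from the cellularity criterion ([29, 11]; [19] for $d=4$), since $q$ is a homotopy equivalence over each open set [11].

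**(T3)** Every compact subset of the universal cover of a compact $3$-manifold embeds in $\mathbb S^3$. Indeed, by prime decomposition and geometrization (see [1]), this cover is a connected sum along a tree of copies of $\mathbb S^3$, $\mathbb R^3$ and $\mathbb S^2\times\mathbb R$.

**(T4)** For a compact metric $d$-manifold $Y$ and $\alpha>0$ there is $\beta>0$ such that every $\beta$-equivalence from a compact $d$-manifold to $Y$ is within $\alpha$ of a homeomorphism. See [8] for $d\ge5$, [18] for $d=4$, [26] with the Poincaré conjecture for $d=3$, and [25] for $d=2$. The cases $d\le1$ are elementary. See also [27].

**(T5)** Let $O\subseteq\mathbb R^d$ be open, $A\subset O$ compact and $\alpha>0$. There is $\beta>0$ such that every embedding $O\to\mathbb R^d$ within $\beta$ of the inclusion agrees on $A$ with a homeomorphism of $\mathbb R^d$ within $\alpha$ of the identity [14].

**(T6)** Consider a continuous map from a compact metric space onto a closed Euclidean ball, whose fibres are compact manifolds. Suppose that each fibre is the image of all sufficiently near fibres under homeomorphisms that move points arbitrarily little. Then the map is a locally trivial bundle. This is the theorem of [13], combined with the local contractibility of homeomorphism groups [14].

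**(T7)** A proper map between metric spaces is a locally trivial bundle if, near each point of its domain, it is a product projection whose fibre is a manifold with possibly empty boundary [35].

## 3. A Continuous Error Bound

In this section $H$ is uniformly regular on $U$, and $e(z,y)=|H(z)-y|$.

**Theorem 3.1.** *For each integer $s\ge-1$ there is $C_s\ge1$, depending only on $s$ and $K$, with the following property. Let $Z$ be a compact metric space with $\dim Z\le s$, and let $\phi:Z\to U$ and $\psi:Z\to\mathbb R^k$ be continuous. Suppose that $e(\phi,\psi)\le\delta$ and that the closed $C_s\delta$-neighbourhood of $\phi(Z)$ lies in $U$. Then there is a continuous $\tilde\phi:Z\to U$ such that, pointwise on $Z$,*
$$H\tilde\phi=\psi,\qquad|\tilde\phi-\phi|\le C_s\,e(\phi,\psi).$$

For $s=-1$ the space $Z$ is empty, and we put $C_{-1}=1$. The induction step uses a Newton step near a given point. Such a step cannot simply be multiplied by a cutoff function, because a short step may increase the error. We cut it off across a set of lower dimension instead.

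**Lemma 3.1.** *Assume Theorem 3.1 for $s$, and put $\Gamma=4K(C_s+2)$. Let $e(x,y)>0$ and let $O$ be a neighbourhood of $(x,y)$. There are an open neighbourhood $O'$ of $(x,y)$ and $a>0$ with the following property. For every compact metric $Z$ with $\dim Z\le s+1$, every continuous $(\phi,\psi):Z\to U\times\mathbb R^k$ and every $\eta>0$, there is a continuous $\phi':Z\to U$ such that*

(a) *$\phi'=\phi$ wherever $(\phi,\psi)\notin O$;*

(b) *$|\phi'-\phi|+\Gamma e(\phi',\psi)<\Gamma e(\phi,\psi)+\eta$ on $Z$;*

(c) *$e(\phi',\psi)\le e(\phi,\psi)-a$ wherever $(\phi,\psi)\in O'$.*

*Proof.* Write $\Psi_x=\Psi=(P,\pi)$. For small $\rho>0$ put
$$v=\rho\,\frac{y-H(x)}{|y-H(x)|},\qquad O''=B(x,\rho)\times B(y,\rho)\subseteq O,\qquad O'=B(x,\rho/2)\times B(y,\rho/2).$$
The required smallness of $\rho$ will not depend on $Z,\phi,\psi$ or $\eta$.

For $(z,w)\in O''$ and $0\le t\le1$, the vector $w-H(z)-tv$ tends uniformly to $y-H(x)\ne0$ as $\rho\to0$. Differentiating its norm in $t$, we obtain for small $\rho$
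$$|H(z)+tv-w|\le e(z,w)-t\rho/2.\tag{3.1}$$
Suppose that a point $z'$ in the domain of $\Psi$ satisfies
$$Pz'=Pz+v+o(\rho),\qquad|\pi z'-\pi z|\le C_s\rho.\tag{3.2}$$
By (2.2), $|z'-z|\le K(C_s+2)\rho$. Hence (2.1) gives $H(z')=H(z)+v+o(\rho)$. For small $\rho$ it follows that
$$e(z',w)\le e(z,w)-\rho/4,\qquad|z'-z|+\Gamma e(z',w)\le\Gamma e(z,w).\tag{3.3}$$
In particular, (3.3) holds for $z'=Tz:=\Psi^{-1}(Pz+v,\pi z)$.

By the separation theorem of dimension theory [23], we can write $Z=Y\cup Y_0$ with $Y,Y_0$ closed, so that $W=Y\cap Y_0$ has dimension at most $s$ and
$$(\phi,\psi)^{-1}(\mathrm{cl}\,O')\subseteq Y\setminus W,\qquad(\phi,\psi)(Y)\subseteq O''.$$

We construct a homotopy $\Theta_t$, $0\le t\le2$, from $\phi$ to $T\phi$ on $W$. Start with $\phi_0=\phi|_W$ and apply the induction hypothesis $J$ times. This gives maps $\phi_1,\dots,\phi_J$ on $W$ with
$$H\phi_j=H\phi+(j/J)v,\qquad|\phi_j-\phi_{j-1}|\le C_s\rho/J.$$
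All the neighbourhoods needed lie in the compact ball $\mathrm{cl}\,B(x,(1+C_s)\rho)\subset U$. Put $\Theta_{j/J}=\phi_j$ and interpolate linearly. For $t\le1$ we have $|\Theta_t-\phi|\le C_st\rho$. By uniform continuity of $H$ on that ball, $H\Theta_t-H\phi-tv\to0$ uniformly as $J\to\infty$. So (3.1) shows that $\Theta_t$ satisfies (b) on $W$ when $J$ is large.

For $1\le t\le2$, let $\Psi\Theta_t$ run along the segment from $\Psi\phi_J$ to $\Psi T\phi$. Both ends satisfy (3.2) with $z=\phi$, the first because of (2.1). Hence the whole segment does, and (b) follows from (3.3).

By Tietze's theorem, extend $\Theta$ to a map $Y\times[0,2]\to\mathbb R^n$ with $\Theta_0=\phi$ and $\Theta_2=T\phi$. By compactness, $W$ has a neighbourhood $W'$ in $Y$ on which every $\Theta_t$ takes values in $U$ and satisfies (b). We take $W'$ disjoint from $(\phi,\psi)^{-1}(\mathrm{cl}\,O')$. Choose a continuous $t:Y\to[0,2]$ equal to $0$ on $W$ and to $2$ off $W'$. Put $\phi'(\zeta)=\Theta_{t(\zeta)}(\zeta)$ on $Y$, and $\phi'=\phi$ on $Y_0$. Then (a)–(c) hold with $a=\rho/4$. □

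*Proof of Theorem 3.1.* Assume the theorem for $s$. Put $C_{s+1}=32\Gamma$, and let $\dim Z\le s+1$ and $\delta>0$. We first find a continuous $\phi^*$ such that
$$e(\phi^*,\psi)\le\delta/2,\qquad|\phi^*-\phi|\le2\Gamma\delta,\qquad\phi^*=\phi\ \text{ where }e(\phi,\psi)\le\delta/8.\tag{3.4}$$

The set
$$\Sigma=\{(z,w):\mathrm{dist}(z,\phi(Z))\le2\Gamma\delta,\ \ \delta/4\le e(z,w)\le2\delta\}$$
is compact. If it is empty, take $\phi^*=\phi$. Otherwise apply Lemma 3.1 at each of its points, with $O=\{e>\delta/8\}$. Select a finite cover $O_1',\dots,O_l'$ of $\Sigma$, with corresponding numbers $a_1,\dots,a_l$. Choose $\lambda>0$ such that, for each $(z,w)\in\Sigma$, the set $B(z,\lambda)\times\{w\}$ lies in some $O_j'$. Put $a=\min\{a_1,\dots,a_l,\lambda/\Gamma\}$.

A *round* consists of applying the $l$ modifications of Lemma 3.1 in succession. Perform a fixed number of rounds greater than $2\delta/a$. Choose the tolerances $\eta$ with total sum at most $\Gamma\min\{a/2,\delta/4\}$. Adding the inequalities (b), we see that the total displacement never exceeds $2\Gamma\delta$. Also, the error increases by at most $\delta/4$ between any two stages.

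Suppose that the error at $\zeta\in Z$ is at least $\delta/4$ at the start of a round. The current pair $(z,w)$ then belongs to $\Sigma$. Choose $j$ with $B(z,\lambda)\times\{w\}\subseteq O_j'$. If the point is displaced by at least $\lambda$ just before the $j$th modification, we use (b). Otherwise (c) applies at that modification. In both cases the error at $\zeta$ falls by at least $a/2$ over the round. So at each $\zeta$ the error is below $\delta/4$ at some stage, and is at most $\delta/2$ at the end. Together with (a), this proves (3.4).

Repeat the construction with $\delta_j=2^{-j}\delta$. All the neighbourhoods used lie within $4\Gamma\delta$ of $\phi(Z)$. The maps converge uniformly to a map $\tilde\phi$ with $H\tilde\phi=\psi$. A point with initial error $e_0$ is not moved until $\delta_j<8e_0$. Its total displacement is therefore at most $32\Gamma e_0$. □

From now on, $C=C_{n+k}$.

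**Corollary 3.1.** *For every $x\in U$ there is a continuous map $\Lambda$, defined near $(x,H(x))$, such that*
$$H(\Lambda(z,y))=y,\qquad|\Lambda(z,y)-z|\le C|H(z)-y|.$$

*Proof.* Let $Z$ be a product of small closed balls about $x$ and $H(x)$, and let $\phi,\psi$ be its projections. □

**Remark 3.1.** In particular, a uniformly regular $h$ is metrically regular, that is, $\mathrm{dist}(z,h^{-1}(y))\le C|h(z)-y|$ locally. Conversely, assume this inequality, take $y=h(z)+tv$ and let $t\downarrow0$. We obtain $u$ with $\nabla h(z)u=v$ and $|u|\le C|v|$. So the two properties are locally equivalent for differentiable maps.

## 4. The Implicit Function Theorem and the Rank Theorem

**Theorem 4.1.** *Let $H:U\to\mathbb R^k$ be uniformly regular and $\bar x\in U$. There are an open neighbourhood $V$ of $\bar x$ and a continuous $\Phi:V\to\mathbb R^{n-k}$ such that $(H,\Phi)$ is a homeomorphism of $V$ onto an open subset of $\mathbb R^n$.*

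We first show that the level sets of $H$ are manifolds. It suffices to consider $N=H^{-1}(0)$. Near any point of $N$, Corollary 3.1 provides a retraction $R=\Lambda(\cdot,0)$ into $N$ with
$$|Rz-z|\le C|H(z)|.\tag{4.1}$$

**Lemma 4.1.** *The set $N$ is a homology $d$-manifold. For $x\in N$, the map $\pi_x$ sends neighbourhoods of $x$ in $N$ onto neighbourhoods of $0$. If $d\ge3$, the loop condition holds at every point.*

*Proof.* Being locally a retract of an open set, $N$ is locally contractible. Write $\Psi_x=\Psi=(P,\pi)$ and $\sigma(a)=R\Psi^{-1}(0,a)$. By (2.1), (2.2) and (4.1),
$$\sigma(0)=x,\qquad\pi\sigma(a)=a+o(|a|).$$
Brouwer's theorem now gives the second assertion.

For $z\in N$ we have $Pz=o(|z-x|)$. So (2.2) gives $\pi z\ne0$ when $z\ne x$ is near $x$. The homotopy $R\Psi^{-1}(tPz,\pi z)$, $0\le t\le1$, joins $\sigma\pi z$ to $z$. It equals $z+o(|z-x|)$ uniformly in $t$, and hence avoids $x$ for such $z$. Likewise, the segment from $a$ to $\pi\sigma(a)$ avoids $0$ for small $a\neq0$.

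Thus, near the base points, $\pi$ and $\sigma$ are homotopy inverse maps between $(N,N\setminus\{x\})$ and $(\mathbb R^d,\mathbb R^d\setminus\{0\})$. Excision gives the first assertion. The last follows because punctured balls are simply connected for $d\ge3$. □

A Baire category argument makes these estimates uniform on part of a prescribed set.

**Lemma 4.2.** *Let $F\ne\emptyset$ be open or closed in $N$, and let $0<\theta<1$. There are $x_0\in F$ and an open neighbourhood $N_0$ of $x_0$ in $N$ such that $\pi=\pi_{x_0}$ maps $N_0$ properly to an open ball about $0$, and the following hold with $F_0=F\cap N_0$ and $\varrho(a)=\mathrm{dist}(a,\pi F_0)$.*

(i) *$|z-x|\le2K|\pi z-\pi x|$ for $z\in N_0$ and $x\in F_0$.*

(ii) *There are a continuous map $\sigma$ defined near $0\in\mathbb R^d$, and a homotopy $\tau_t$ from $\sigma\pi$ to the identity defined near $x_0$ in $N$. Both take values in $N_0$, and*
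$$|\pi\sigma(a)-a|\le\theta\varrho(a),\qquad|\pi\tau_t(z)-\pi z|\le\theta\varrho(\pi z).$$

*Proof.* Put $\varepsilon=\theta/(4CK)$. For $j\in\mathbb N$ and a rational matrix $A$, consider the set of $x\in F$ such that
$$|h(z)-h(x)-A(z-x)|\le\tfrac\varepsilon2|z-x|\qquad\forall\,z\in U\cap B(x,1/j).$$
These countably many sets are closed in $F$ and cover it. So one of them contains $F\cap V$, where $V$ is a small ball of diameter less than $1/j$ about some $x_0\in F$. Then $\|\nabla h(x_0)-A\|\le\varepsilon/2$. Writing $\Psi_{x_0}=\Psi=(P,\pi)$, we get
$$|H(z)-(Pz-Px)|\le\varepsilon|z-x|\qquad(z\in V,\ x\in F\cap V).\tag{4.2}$$
For $z\in N\cap V$, (4.2) and (2.2) give the inequality in (i), and then
$$|Pz-Px|\le2K\varepsilon|\pi z-\pi x|\qquad\forall\,x\in F\cap V.\tag{4.3}$$
Let $N_0$ be the part of $N\cap V$ lying over a small ball about $0$. Properness follows from (i) with $x=x_0$.

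By (4.3) and Kirszbraun's theorem, there is a $2K\varepsilon$-Lipschitz map $u:\mathbb R^d\to\mathbb R^k$ with $u(\pi x)=Px$ on $F\cap V$. Put
$$\sigma(a)=R\Psi^{-1}(u(a),a),\qquad\tau_t(z)=R\Psi^{-1}\big(tPz+(1-t)u(\pi z),\,\pi z\big).$$
Each point $z'$ to which $R$ is applied here satisfies (4.3). By (2.2) and (4.2), $|H(z')|\le4K\varepsilon|\pi z'-\pi x|$ for every $x\in F_0$. Now (4.1) gives (ii). □

If $F$ is open, (i) shows that $\pi$ is injective on a compact neighbourhood of $x_0$ in $N$. By Lemma 4.1, $x_0$ is then a manifold point. Hence *manifold points are dense in $N$*.

The next lemma is a local form of (T4).

**Lemma 4.3.** *Given $d\ge3$ and $0<\alpha<1/4$, there is $\beta\in(0,1)$ with the following property. Let $X\subseteq\mathbb S^d$ be open and $\pi:X\to B(2)\subset\mathbb R^d$ be continuous and proper. Suppose there are a continuous $\sigma:B(2-\beta)\to X$ and a homotopy $\tau_t:\pi^{-1}B(2-\beta)\to X$ from $\sigma\pi$ to the inclusion such that*
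$$|\pi\sigma-\mathrm{id}|<\beta,\qquad|\pi\tau_t-\pi|<\beta.$$
*Then there is an open embedding $\iota:B(1)\to X$ with $|\pi\iota-\mathrm{id}|<\alpha$, whose image contains $\pi^{-1}B(1-\alpha)$.*

*Proof.* For $1<s<2$ let $W_s=\mathbb S^d\setminus\pi^{-1}(\mathrm{cl}\,B(s))$, an open set. Fix $1<s<s'<2$. We claim that the inclusion $W_{s'}\to W_s$ is null-homotopic when $\beta$ is small in terms of $s$ and $s'$.

By smooth approximation and Sard's theorem, change $\pi$ inside $\pi^{-1}B(1/2)$ to a continuous map $\pi'$ with a finite zero set $T$. Put $s''=(s+s')/2$. Define a continuous map $\mathbb S^d\setminus T\to W_s$ by
$$z\mapsto\begin{cases}\sigma(s''\pi'z/|\pi'z|),&z\in X,\ |\pi z|\le s'',\\ \tau_t(z),&z\in X,\ |\pi z|=s''+t(s'-s''),\ 0\le t\le1,\\ z,&\text{otherwise}.\end{cases}$$
It is the identity on $W_{s'}$. Using $\tau$ and $\sigma$, any two points of $\pi^{-1}B(1/2)$ can be joined in $\pi^{-1}B(1)$. So $T$ lies in a smooth closed ball $D\subset\pi^{-1}B(1)$. The inclusion therefore factors through the contractible set $\mathbb S^d\setminus D$, which proves the claim.

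By Borsuk's homotopy extension theorem, the claim has the following consequence. A map from a closed subset of a compact metric space into $W_{s'}$ extends to a map of the whole space into $W_s$.

Let $Y$ be the sphere obtained by collapsing the boundary of $\mathrm{cl}\,B(2)$ to a point, with the quotient metric. Extend $\pi$ to $u:\mathbb S^d\to Y$ by sending the complement of $X$ to that point. This extension is continuous because $\pi$ is proper. Fix a small $\varepsilon>0$ and numbers $2-\varepsilon<s_0<s_1<s_2<s_3<2$, and let $\beta<\varepsilon$ be small in terms of them.

Define $v=\sigma$ on $\mathrm{cl}\,B(s_3)$. Its boundary values lie in $W_{s_2}$, so it extends over the rest of $Y$ with values in $W_{s_1}$. Then $uv$ is within $2\varepsilon$ of the identity. It is therefore homotopic to the identity with tracks that are uniformly small as $\varepsilon\to0$.

On $\pi^{-1}(\mathrm{cl}\,B(s_3))$, the homotopy $\tau$ joins $vu$ to the identity. Let $Y'=\mathbb S^d\setminus\pi^{-1}B(s_3)$. On the closed set
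$$(Y'\times\{0,1\})\cup(\pi^{-1}\partial B(s_3)\times[0,1]),$$
the maps $vu$, $\mathrm{id}$ and $\tau$ fit together and take values in $W_{s_1}$. Extend them to a map $Y'\times[0,1]\to W_{s_0}$. The set $u(W_{s_0})$ has diameter at most $2\varepsilon$.

Thus $u$ is an equivalence of any prescribed fineness, once $\varepsilon$ and then $\beta$ are small. By (T4) it is within $\alpha$ of a homeomorphism. Let $\iota$ be the inverse of this homeomorphism, restricted to $B(1)$. □

**Proposition 4.1.** *Every nonempty level set of a uniformly regular map is a $d$-manifold.*

*Proof.* By Lemma 4.1 and (T1), we may assume $d\ge3$. Suppose that the closed set $F$ of non-manifold points of $N$ is nonempty. Let $\alpha$ be small; the smallness required below depends only on $d$. Take $\beta$ from Lemma 4.3, and apply Lemma 4.2 with $\theta=\beta/30$. We shall show that $x_0$ is a manifold point, which is a contradiction. Preimages under $\pi$ are taken in $N_0$.

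*Step 1: charts over Whitney cubes.* Cover $\{\varrho>0\}$ by the maximal closed dyadic cubes $Q$ satisfying $\mathrm{dist}(Q,\pi F_0)\ge20\ell_Q$, where $\ell_Q=\mathrm{diam}\,Q$. Then $20\ell_Q\le\varrho\le42\ell_Q$ on $Q$. Keep only the cubes that meet a small ball $\Omega$ about $0$. Since $0\in\pi F_0$, these cubes are small and near $0$. Write $\lambda Q$ for the concentric dilation of $Q$.

Let $B_Q$ be the open ball of radius $4\ell_Q$ concentric with $Q$, and let $X_Q=\pi^{-1}B_Q\subseteq N\setminus F$. We claim that every $X_Q$ embeds in $\mathbb S^d$ if $\Omega$ is small enough.

For $d\ge4$, apply (T2) to the component of $x_0$ in $N$, which contains a manifold point. By Lemma 4.1 and properness of $q$, there is an open neighbourhood $O$ of $x_0$ such that $q^{-1}(O)$ embeds in $\mathbb R^d$. The manifold $O\setminus F$ is homeomorphic to $q^{-1}(O\setminus F)$, and it contains all the sets $X_Q$ when $\Omega$ is small.

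For $d=3$, contract the compact set $\mathrm{cl}\,X_Q$ by first using $\tau$, and then the image under $\sigma$ of the radial contraction of $\mathrm{cl}\,B_Q$. By Lemma 4.2(ii), this contraction stays in the manifold $N\setminus F$. It therefore stays in a compact connected $3$-submanifold with boundary. Hence $\mathrm{cl}\,X_Q$ lifts to the universal cover of the double of that submanifold, and (T3) proves the claim.

On $B_Q$ we have $\varrho\le46\ell_Q$. When $B_Q$ is rescaled to $B(2)$, the errors in Lemma 4.2(ii) become at most $23\theta<\beta$. So Lemma 4.3 gives an open embedding $\iota_Q$ of the concentric ball of radius $2\ell_Q$ into $X_Q$, such that
$$|\pi\iota_Q-\mathrm{id}|<2\alpha\ell_Q,\qquad\pi^{-1}(3Q)\subseteq\mathrm{im}\,\iota_Q.\tag{4.4}$$

*Step 2: gluing the charts.* On $3Q$ we have $19\ell_Q\le\varrho\le43\ell_Q$. So cubes whose triples meet have comparable sizes. We can therefore colour the cubes with a number $n_0$ of colours, depending only on $d$, so that distinct cubes of one colour have disjoint triples. Put $\lambda_j=2-j/n_0$, and let $G_j$ be the union of the sets $\lambda_jQ$ over the cubes of colour at most $j$.

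We construct continuous injections $\iota_j:G_j\to N_0$ with $|\pi\iota_j-\mathrm{id}|\le\alpha_j\varrho$. Here $\alpha_j$ depends only on $d$ and $\alpha$, and tends to $0$ with $\alpha$. We start with $G_0=\emptyset$.

Suppose that $\iota_j$ is given. Let $G_j'\subseteq\mathrm{int}\,G_j$ be the union of the sets $\lambda_{j+1}Q$ over the cubes of colour at most $j$. For a cube $Q$ of colour $j+1$, put
$$O_Q=\mathrm{int}\,(G_j\cap2.8Q),\qquad A_Q=G_j'\cap2.4Q.$$
By (4.4) and invariance of domain, $\iota_Q^{-1}\iota_j$ is an embedding of $O_Q$ within $(2\alpha+43\alpha_j)\ell_Q$ of the inclusion. By (T5), it agrees on $A_Q$ with a homeomorphism $\omega_Q$ of $\mathbb R^d$ whose distance from the identity is a small multiple of $\ell_Q$. This multiple tends to $0$ with $\alpha$ uniformly in $Q$, because in each dimension only finitely many pairs $(O_Q,A_Q)$ can occur up to similarity.

Define $\iota_{j+1}=\iota_j$ on $G_j'$, and $\iota_{j+1}=\iota_Q\omega_Q$ on $\lambda_{j+1}Q$ for each $Q$ of colour $j+1$. These definitions agree on overlaps. The resulting map is continuous and satisfies the required estimate.

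To check injectivity, suppose that $\iota_{j+1}(a)=\iota_{j+1}(a')$. If both points lie in $G_j'$, they are equal. Otherwise we may assume that $a\in\lambda_{j+1}Q$ with $Q$ of colour $j+1$. The inequality $|a-a'|\le\alpha_{j+1}(\varrho(a)+\varrho(a'))$ forces $a'\in2.4Q$. On $G_{j+1}\cap2.4Q$ the map equals the injection $\iota_Q\omega_Q$, so again $a=a'$.

*Step 3: extension across $F$.* On $\Omega\setminus\pi F_0$ put $\iota=\iota_{n_0}$. On $\Omega\cap\pi F_0$ put $\iota(\pi x)=x$, which is well defined by Lemma 4.2(i). For small $\alpha$ we have $|\pi\iota-\mathrm{id}|\le\varrho/2$. Hence
$$|\iota(a)-x|\le3K|a-\pi x|\qquad(x\in F_0),$$
so $\iota$ is continuous. It is injective because it maps $\Omega\setminus\pi F_0$ into $N\setminus F$.

Let $z\in N\setminus F$ be near $x_0$. By Lemma 4.2(i), $\pi z\notin\pi F_0$, so $\pi z$ lies in a small cube $Q$ near $0$. On $2Q$ the map $\iota_Q^{-1}\iota$ differs from the identity by a small multiple of $\ell_Q$. The point $\iota_Q^{-1}z$ is within $2\alpha\ell_Q$ of $Q$. Brouwer's theorem gives $z\in\iota(2Q)$.

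Thus $\iota$ maps a closed ball about $0$ homeomorphically onto a neighbourhood of $x_0$ in $N$, with $\iota(0)=x_0$. This is the required contradiction. □

*Proof of Theorem 4.1.* Assume that $H(\bar x)=0$. By Proposition 4.1, there is a closed coordinate ball $D\subset N$ with $\bar x$ in its interior. Choose $\rho>0$ so that $\mathrm{cl}\,B(\bar x,2\rho)$ lies in $U$ and meets $N$ only in the interior of $D$. Put $B_1=\mathrm{cl}\,B(\bar x,\rho)$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, supported in $B_1$ and equal to $1$ near $\bar x$.

Consider vectors $y$ with $|y|\max|\nabla\chi|<\kappa/2$. For each of them the map $H_y=H-\chi y$ is uniformly regular, so $N_y=H_y^{-1}(0)$ is a manifold. The set
$$D_y=(N_y\cap B_1)\cup(D\setminus B_1)$$
is compact. It agrees with $N_y$ in $B(\bar x,2\rho)$ and with $D$ outside $B_1$. Hence it is a manifold with boundary $\partial D$. Attach to every $D_y$ the same cone on $\partial D$, with vertex in $\mathbb R^{n+1}\setminus\mathbb R^n$; for $d=0$, attach nothing. This gives compact manifolds $\Sigma_y$.

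The map $\hat H(z,y)=(H_y(z),y)$ is also uniformly regular. Indeed, the matrices in Definition 2.1 are block triangular, with uniformly surjective diagonal blocks and bounded off-diagonal block $-\chi I$. For small $\eta$, apply Theorem 3.1 to $\hat H$ with
$$Z=\{(z,y,y'):z\in N_y\cap B_1,\ |y|,|y'|\le\eta\},\qquad\phi=(z,y'),\qquad\psi=(0,y').$$
The error is $\chi(z)|y-y'|$. We obtain a constant $C'$ and a continuous map $\lambda$ with
$$\lambda(z,y,y')\in N_{y'},\qquad|\lambda(z,y,y')-z|\le C'\chi(z)|y-y'|.$$
Put $\lambda(z,y,y')=z$ on the rest of $\Sigma_y$. For small $\eta$ this defines a continuous family of maps $\Sigma_y\to\Sigma_{y'}$.

Let $y_t$ run along the segment from $y$ to $y'$. The homotopy $\lambda(\lambda(z,y,y_t),y_t,y)$ starts at the identity and moves points by at most $2C'|y-y'|$. The same holds with $y$ and $y'$ exchanged. So $\lambda(\cdot,y',y)$ is an arbitrarily fine equivalence when $y'$ is near $y$. By (T4), there are homeomorphisms $\Sigma_{y'}\to\Sigma_y$ whose displacement tends to $0$ as $y'\to y$.

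By (T6), the compact space $\{(z,y):z\in\Sigma_y,\ |y|\le\eta\}$ is a locally trivial bundle over the $y$-ball. Near $(\bar x,0)$ this space is the graph of $H$. It is thus identified there with a neighbourhood of $\bar x$ in $\mathbb R^n$, and its projection becomes $H$. A local trivialization followed by a chart of the fibre gives $\Phi$. □

We now allow redundant equations.

**Theorem 4.2.** *Let $h:U\to\mathbb R^r$ be uniformly regular. Let $\tilde h:U\to\mathbb R^l$ be differentiable, and suppose that $(h,\tilde h)$ has derivative of rank $r$ at every point. Then near each $\bar x\in U$ we have $\tilde h=G\circ h$ for a differentiable map $G$. In the chart of Theorem 4.1, the map $(h,\tilde h)$ becomes $(y,a)\mapsto(y,G(y))$.*

*Proof.* At each $x$ there is a matrix $A_x$ with $\nabla\tilde h(x)=A_x\nabla h(x)$. Hence
$$\tilde h(z)-\tilde h(x)=A_x(h(z)-h(x))+o(|z-x|).\tag{4.5}$$

We first show that $\tilde h$ is locally constant on each level set $N$ of $h$. Suppose that the closed set $F$ of points where this fails is nonempty, and apply Lemma 4.2 with $\theta=1/2$. Let $a$ be near $0$.

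If $a\notin\pi F_0$, then $\sigma(a)\notin F$, so $\tilde h\sigma$ is constant near $a$. If $a=\pi x$ with $x\in F_0$, then $|\sigma(a')-x|\le3K|a'-a|$. In that case (4.5) shows that $\tilde h\sigma$ has derivative zero at $a$. Thus $\tilde h\sigma$ is constant on a ball about $0$.

Since $\sigma(\pi x)=x$ for $x\in F$ near $x_0$, it follows that $\tilde h=\tilde h(x_0)$ on $F$ near $x_0$. In a small connected neighbourhood of $x_0$ in $N$, the set where $\tilde h$ takes any other given value is then both open and closed, and hence empty. This contradicts $x_0\in F$.

Two points $z,z'$ near $\bar x$ with $h(z)=h(z')=y$ are joined in $h^{-1}(y)$ by the path $\Lambda((1-t)z+tz',y)$. So $\tilde h(z)=\tilde h(z')$, and we may take $G(y)=\tilde h(\Lambda(\bar x,y))$. Substituting $z=\Lambda(x,y')$ in (4.5) shows that $G$ has derivative $A_x$ at $h(x)$. □

The first two examples show that neither hypothesis of Theorem 4.1 can be omitted. The branching in the first is of the kind described by Elekes [17].

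**Example 4.1.** On $\mathbb R^2$ let
$$h(x)=\frac{x_2(x_2^2-x_1^4)}{x_2^2+x_1^4},\qquad h(0)=0.$$
Since $|h(x)-x_2|\le x_1^2$, the function is differentiable and $\nabla h(0)=(0,1)$. The identity $x_1\partial_1h+2x_2\partial_2h=2h$ shows that any critical point lies in $h^{-1}(0)$. This set consists of the curves $x_2=0$ and $x_2=\pm x_1^2$, on which $|\partial_2h|=1$. So the gradient never vanishes, but the zero set is not a manifold.

**Example 4.2.** Let $h(x)=x_1x_2/|x|$ on $\mathbb R^2$, with $h(0)=0$. This function is Lipschitz. Away from the origin it is smooth, with $|\nabla h|\ge1/2$. Its zero set is the union of the two axes. Thus a single point of nondifferentiability can destroy the conclusion.

The next example shows that the chart cannot in general be replaced by a graph representation.

**Example 4.3.** Choose a smooth function $\omega$ on $[0,1]$ which equals $2\pi$ near $0$, equals $\pi$ on some interval, and equals $0$ near $1$. For $j\ge2$, consider the disc of radius $4^{-j}$ centred at $(2^{-j},0)$. Let $T$ rotate its concentric circle of radius $4^{-j}t$ through the angle $\omega(t)$, and let $T$ be the identity outside these discs. Let $h$ be the second component of $T$.

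Since $T(x)=x+O(|x|^2)$, the function $h$ is differentiable everywhere. By scaling, $|\nabla h|$ is bounded above and bounded away from zero, so Theorem 4.1 applies. However, $h^{-1}(0)$ contains a full spiral turn in each disc, and so is not a graph over any line near $0$. Moreover, both $(0,1)$ and $(0,-1)$ occur as gradients arbitrarily near $0$. Hence $0\in\partial^ch(0)$, and Clarke's implicit function theorem does not apply.

## 5. Constraint Qualifications with Differentiable Equality Constraints

Consider the problem
$$\text{(MOP)}\qquad\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\leqq0,\quad h(x)=0,$$
where $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz and $h:\mathbb R^n\to\mathbb R^r$ is differentiable. Let $S$ be its feasible set. For $\bar x\in S$, let $M^i(\bar x)=\{x\in S:f_i(x)\le f_i(\bar x)\}$.

To treat these sets together, let $\varphi$ consist of $g$ and any chosen components of $f$, and put
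$$X(b,c)=\{x:\varphi(x)\leqq b,\ h(x)=c\}.$$
For $\bar x\in X(b,c)$, let $J=\{j:\varphi_j(\bar x)=b_j\}$. The linearizing cone at $\bar x$ is
$$L=\{v:\nabla h(\bar x)v=0,\ \varphi_j^o(\bar x;v)\le0\ \ \forall j\in J\}.$$

**(UMFCQ) Uniform Mangasarian–Fromovitz Constraint Qualification.** There are $\kappa>0$ and a neighbourhood of $\bar x$ on which
$$\Big|\sum_{j\in J}\mu_j\xi_j+\nabla h(x)^T\nu\Big|\ge\kappa\Big(\sum_{j\in J}\mu_j+|\nu|\Big)\qquad\forall\,\mu_j\ge0,\ \xi_j\in\partial^c\varphi_j(x),\ \nu\in\mathbb R^r.$$

If $\nabla h$ is continuous at $\bar x$, it suffices to check the inequality at $\bar x$, and we recover the usual Mangasarian–Fromovitz condition. For $M^i(\bar x)$ without equalities, (UMFCQ) is the Cottle type condition of [21] for the index $i$.

**Theorem 5.1.** *Let (UMFCQ) hold at $\bar x\in X=X(b,c)$.*

(a) *In a suitable topological chart of $\mathbb R^n$ at $\bar x$, the set $X$ is a linear subspace of dimension $n-r$ if $J=\emptyset$, and a closed half of such a subspace otherwise.*

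(b) *There are a constant $C$ and a continuous map $\Pi$ from a neighbourhood of $\bar x$ into $X$ such that*
$$|\Pi(x)-x|\le C\Big(|h(x)-c|+\max_j\,(\varphi_j(x)-b_j)^+\Big).$$

(c) *For each $v\in L$ there is a continuous curve $x(t)\in X$, defined for small $t\ge0$, with $x(t)=\bar x+tv+o(t)$.*

*Proof.* Inactive inequalities hold throughout a neighbourhood of $\bar x$. Suppose that $J\ne\emptyset$, and put $\gamma=\max_{j\in J}(\varphi_j-b_j)$ and $H=(h-c,\gamma)$. We have $\partial^c\gamma(x)\subseteq\mathrm{co}\bigcup_{j\in J}\partial^c\varphi_j(x)$. So (UMFCQ) gives the inequality of Definition 2.1 for $\mu\ge0$, and a change of sign gives it for $\mu<0$.

Near $\bar x$ we have $X=H^{-1}(\{0\}\times(-\infty,0])$, so Theorem 4.1 proves (a). For (b), take
$$\Pi(x)=\Lambda\big(x,(0,\min\{\gamma(x),0\})\big).$$
If $J=\emptyset$, argue in the same way with $H=h-c$; the case without any equations is trivial.

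For $v\in L$, the right side of (b) at $\bar x+tv$ is $o(t)$. Thus $x(t)=\Pi(\bar x+tv)$ proves (c). □

**Remark 5.1.** For $X=M^i(\bar x)$, part (c) gives the generalized Abadie and Guignard qualifications of [21] in the presence of equalities. The Karush–Kuhn–Tucker conditions themselves are already known under a pointwise qualification [36]. The contribution of Theorem 5.1 is the chart, the continuous error bound and the continuous curves. By Example 4.1, the pointwise qualification does not give the chart.

The last theorem extends the stability result of [20], for perturbations of the right-hand side, to the data of (MOP).

**Theorem 5.2.** *Let $\mathcal W$ be a connected open set of parameters $w=(b,c)$, and let $E=\{(x,w):w\in\mathcal W,\ x\in X(w)\}$. Suppose that the projection $E\to\mathcal W$ is proper and that (UMFCQ) holds at every point of $E$. Then this projection is a locally trivial bundle. In particular, the sets $X(w)$, $w\in\mathcal W$, are mutually homeomorphic compact manifolds with possibly empty boundary.*

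*Proof.* Fix a point of $E$, with active set $J$. Near this point consider
$$\hat H(x,w)=\Big(h(x)-c,\ \max_{j\in J}(\varphi_j(x)-b_j),\ w\Big),$$
omitting the middle component if $J=\emptyset$. The matrices in Definition 2.1 are again block triangular, with uniformly surjective diagonal blocks and a bounded off-diagonal block. So $\hat H$ is uniformly regular.

In the chart of Theorem 4.1, $E$ is locally the product of $\mathcal W$ with $\mathbb R^{n-r}$ or with a closed half-space, and $w$ is one of the coordinates. The conclusion follows from (T7). □

For $\varphi=(f,g)$, Theorem 5.2 concerns the sets $\{x\in S:f(x)\leqq y\}$ of feasible decisions that meet a target vector $y$. As the target varies, their topology can change only where (UMFCQ) or properness fails.
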